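# On the Guarantee for Monotone Policy Switching: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

King, Fern, and Hostetler (2013) state that in every Markov game, monotone policy switching with δ-accurate cost estimates is at most 2δ worse than the minimax fixed policy. We first show that this statement is false, so it cannot be proved at full strength. Even with exact estimates, switching can lose with probability near one where a fixed policy loses with probability near zero. Second, we prove a corrected theorem by a single chain of inequalities at the last switch. It gives the stated bound for the original rule under deterministic play, and the same bound in all Markov games for a modified rule that needs no extra simulation. Finally, we bound the original rule in all Markov games, with an additional variance term whose coefficient is optimal.

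## 1 Introduction

An agent with a simulator and a few scripted policies can reconsider at every step which script to follow. The basic safety question is whether doing so can be worse than committing to the best script at the start.

For MDPs with exact values, Chang, Givan, and Chong (2004) showed that it cannot. For games, Sailer, Buro, and Lanctot (2007) studied switching experimentally, and Chang (2006) bounded the loss of the minimax switching rule. King, Fern, and Hostetler (2013), henceforth KFH, showed that this loss can be arbitrarily large. Their remedy is *monotone* switching, and their main result (Theorem 3.1) asserts that its loss is at most 2δ. The proof sketch uses a family of truncated switching policies, an induction over that family, and a case analysis. We know of no different proof or published correction. The abstract of an earlier workshop paper (King, Fern, and Hostetler 2012) qualifies the guarantee as holding "under certain conditions"; we address only the unconditional 2013 statement.

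We begin with a counterexample to that statement. Next, we prove a corrected theorem without the truncated policies, the induction over them, or the case analysis. This simplifies the deterministic case, a result for which we claim no priority, and extends it to stochastic games under a modified rule. Last, we quantify the loss of the unmodified rule.

Several ingredients are borrowed. The estimate at a switching step is that of KFH. Subtracting a mean-zero "luck" term from an outcome is the idea behind the advantage-sum estimators of Zinkevich et al. (2006). Our modified rule keeps one value per opponent policy, much as safe subgame solving keeps one per opponent information set (Burch, Johanson, and Bowling 2014; Brown and Sandholm 2017). The variance estimate is a form of a martingale inequality of Dubins and Schwarz (1988). All proofs below are self-contained.

## 2 Monotone Policy Switching

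We work in the setting of KFH. A zero-sum Markov game $(S,A_1,A_2,P,c)$ is played at steps $h=H,\dots,0$, visiting states $S_H=s,\dots,S_0$. The only cost, denoted $Z$, is paid at step $0$. Transitions and policies may be stochastic, and policies may depend on the step. The minimizer and maximizer have policy sets $\Pi$ and $\Phi$. We take costs to be bounded and all displayed minima and maxima to be attained, as they are for finite games and policy sets.

Let $C_h(\pi,\phi)(x)$ be the expected cost of playing $\pi$ against $\phi$ from state $x$ at step $h$, and put

$$\mathrm{MMC}_h(x)=\min_{\pi\in\Pi}\max_{\phi\in\Phi}C_h(\pi,\phi)(x).$$

The agent has an estimate $\hat C$ that is *δ-accurate*: $|\hat C_h(\pi,\phi)(x)-C_h(\pi,\phi)(x)|\le\delta$ for all $h$, $x$, $\pi\in\Pi$ and $\phi\in\Phi$.

The *monotone switching policy* $\bar\pi$ maintains a current policy $\pi^*_h$ and a threshold $c^*_h$, starting from $c^*_{H+1}=+\infty$. At step $h$ it computes

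$$m_h=\min_{\pi\in\Pi}\max_{\phi\in\Phi}\hat C_h(\pi,\phi)(S_h). \tag{1}$$

- If $m_h<c^*_{h+1}$, it makes a *selection*: $\pi^*_h$ is a policy attaining the minimum, and $c^*_h=m_h$.
- Otherwise, $\pi^*_h=\pi^*_{h+1}$ and $c^*_h=c^*_{h+1}$.

It then acts according to $\pi^*_h$. Step $H$ is always a selection, and the threshold never rises during play.

**Claim 2.1** (KFH, Theorem 3.1)**.** *For every Markov game, initial state $s$, horizon $H$ and δ-accurate $\hat C$,*

$$\max_{\phi\in\Phi}C_H(\bar\pi,\phi)(s)\le \mathrm{MMC}_H(s)+2\delta .$$

The claim fails even when $\delta=0$.

**Proposition 2.2.** *For every $\epsilon\in(0,1/2)$ there is a game with costs in $\{0,1\}$ and two deterministic policies per player such that, with $\hat C=C$,*

$$\mathrm{MMC}_H(s)=\epsilon\qquad\text{and}\qquad \max_{\phi\in\Phi}C_H(\bar\pi,\phi)(s)>1-\epsilon .$$

*Proof.* Choose $\epsilon=p_H>\dots>p_1\ge\epsilon/2$. The states are $s=s_H,\dots,s_1$ and two absorbing states, *win* and *lose*, with final costs $0$ and $1$. Write $s_0$ for *win*. Each player has two actions, and the policies $\pi_i$ and $\phi_i$ always play action $i$.

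At $s_h$, call $\pi_1$ *active* if $h$ is odd and $\pi_2$ active if $h$ is even. The other policy is *idle*. The transitions for $h\ge1$ are

| from $s_h$ | $\phi_1$ | $\phi_2$ |
|---|---|---|
| active | *lose* with probability $p_h$, otherwise $s_{h-1}$ | *win* |
| idle | *win* | *lose* |

Suppose a fixed policy is active at $s_h$ and survives that step against $\phi_1$. It has then either won already or become idle, in which case it wins at the next step. The expected costs are therefore

| $C_h(s_h)$ | $\phi_1$ | $\phi_2$ | max |
|---|---|---|---|
| active | $p_h$ | $0$ | $p_h$ |
| idle | $0$ | $1$ | $1$ |

Thus $\mathrm{MMC}_h(s_h)=p_h$, and in particular $\mathrm{MMC}_H(s)=\epsilon$. These values strictly decrease during play, so $\bar\pi$ selects the active policy at every $s_h$, $h\ge1$, that it reaches. Hence

$$C_H(\bar\pi,\phi_1)(s)=1-\prod_{h=1}^H(1-p_h)\ge 1-(1-\epsilon/2)^H,$$

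which exceeds $1-\epsilon$ for large $H$. □

A small instance of the same construction locates the gap in the published argument. Take $H=2$, $p_2=1/2$ and $p_1=1/3$. Against $\phi_1$, the initial policy costs $1/2$, the average of $1$ at *lose* and $0$ at $s_1$. The switch at $s_1$ replaces this $0$ by $1/3$. The new value is below the threshold, yet the average rises to $2/3$.

KFH bound the cost directly at states where a switch occurs, and appeal to their inductive hypothesis at the remaining states. That hypothesis bounds an average over *all* histories. It does not bound the average over the histories with no switch.

## 3 Policy Switching with Offsets

In the counterexample, the rule mistakes a favorable chance outcome for an improvement in policy. To allow for chance, replace (1) by

$$m_h=\min_{\pi\in\Pi}\max_{\phi\in\Phi}\big[\hat C_h(\pi,\phi)(S_h)-\ell_h(\phi)\big], \tag{2}$$

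where the *offsets* $\ell_h(\phi)$ depend on the history so far and $\ell_H=0$. The rest of the rule is unchanged. We call the resulting policy $\bar\pi^\ell$. Zero offsets give $\bar\pi$.

Let $\bar\pi^\ell$ play against some $\phi\in\Phi$. Write $V_h=C_h(\pi^*_h,\phi)(S_h)$, and define the *luck* at step $h$ by

$$D_h=C_{h-1}(\pi^*_h,\phi)(S_{h-1})-V_h\quad(h\ge1),\qquad D_0=Z-V_0 .$$

Let $\mathcal F_h$ be the history through the choice of $\pi^*_h$, before the actions at step $h$ are drawn. That step is played by $\pi^*_h$ and $\phi$, so the definition of expected cost gives

$$E[D_h\mid\mathcal F_h]=0. \tag{3}$$

Call the offsets *valid* if they never exceed the accumulated luck. That is, for each $\phi\in\Phi$, almost surely in play against $\phi$,

$$\ell_h(\phi)\le\sum_{j>h}D_j\qquad\text{for all }h.$$

Corollary 3.3 gives explicit valid offsets for every game.

**Theorem 3.1.** *For every Markov game, initial state $s$, horizon $H$, δ-accurate $\hat C$ and valid offsets $\ell$,*

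$$\max_{\phi\in\Phi}C_H(\bar\pi^\ell,\phi)(s)\le \mathrm{MMC}_H(s)+2\delta .$$

*Proof.* Fix $\phi$ and a play of the game, and let $\tau$ be the step of its last selection. The policy does not change afterwards, so $\sum_{h\le\tau}D_h$ telescopes to $Z-V_\tau$. Therefore

$$
\begin{aligned}
Z-\sum_{h=0}^H D_h&=V_\tau-\sum_{h>\tau}D_h\\
&\le \hat C_\tau(\pi^*_\tau,\phi)(S_\tau)-\ell_\tau(\phi)+\delta &&\text{(accuracy and validity)}\\
&\le c^*_\tau+\delta &&\text{(selection at }\tau)\\
&\le c^*_H+\delta &&\text{(the threshold never rises)}\\
&\le \mathrm{MMC}_H(s)+2\delta &&\text{(accuracy and }\ell_H=0).
\end{aligned}
$$

Take expectations and use (3). □

The chain holds play by play, and $\tau$ appears at neither end. It therefore does not matter that $\tau$ need not be a stopping time.

**Corollary 3.2.** *Claim 2.1 holds for the original rule $\bar\pi$ when the transitions and the policies are deterministic.*

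*Proof.* Every $D_h$ is zero, so zero offsets are valid. □

In this case neither luck nor offsets need be introduced. The realized cost is the cost of the last policy selected, and the entire proof reads

$$Z=C_\tau(\pi^*_\tau,\phi)(S_\tau)\le c^*_\tau+\delta\le c^*_H+\delta\le \mathrm{MMC}_H(s)+2\delta .$$

Deterministic transitions alone would not suffice, since the coins in Proposition 2.2 could be tossed by the opponent's policy instead.

**Corollary 3.3.** *For $h<H$, let $k>h$ be the step of the most recent selection, and set*

$$\ell_h(\phi)=\ell_k(\phi)+\hat C_h(\pi^*_k,\phi)(S_h)-\hat C_k(\pi^*_k,\phi)(S_k)-2\delta .$$

*With these offsets, $\max_{\phi\in\Phi}C_H(\bar\pi^\ell,\phi)(s)\le \mathrm{MMC}_H(s)+2\delta$ in every Markov game.*

*Proof.* The policy $\pi^*_k$ is in force at steps $k,\dots,h+1$. In play against $\phi$, telescoping and accuracy give

$$\sum_{j=h+1}^{k}D_j=C_h(\pi^*_k,\phi)(S_h)-C_k(\pi^*_k,\phi)(S_k)\ge\ell_h(\phi)-\ell_k(\phi).$$

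Adding these inequalities back through the earlier selections to $\ell_H=0$ shows that the offsets are valid. □

Unlike the original rule, this one must be told $\delta$. It uses only estimates that the original rule already computes, and it stores one number per opponent,

$$b(\phi)=\hat C_k(\pi^*_k,\phi)(S_k)-\ell_k(\phi).$$

The current threshold is $\max_\phi b(\phi)$, and the bracket in (2) equals

$$b(\phi)+\hat C_h(\pi,\phi)(S_h)-\hat C_h(\pi^*_k,\phi)(S_h)+2\delta .$$

So the rule switches whenever some policy is estimated to beat the current one by more than $2\delta$ against every opponent. It can also accept a higher cost against opponents whose $b(\phi)$ lies below the threshold.

## 4 The Original Rule in Stochastic Games

The last selection also controls the unmodified rule. For the play of $\bar\pi$ against $\phi$, define

$$\sigma_\phi^2=\sum_{h=0}^H E[D_h^2].$$

By (3), this is the variance of the total luck. It vanishes under deterministic play.

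**Theorem 4.1.** *For every Markov game, initial state $s$, horizon $H$, δ-accurate $\hat C$ and $\phi\in\Phi$,*

$$C_H(\bar\pi,\phi)(s)\le \mathrm{MMC}_H(s)+2\delta+\sigma_\phi .$$

*The coefficient of $\sigma_\phi$ cannot be replaced by any constant smaller than $1$.*

*Proof.* At the last selection $\tau$ we have, as before,

$$V_\tau\le c^*_\tau+\delta\le c^*_H+\delta\le\mathrm{MMC}_H(s)+2\delta,\qquad Z=V_\tau+\sum_{h\le\tau}D_h .$$

Put $R_{H+1}=0$ and $R_h=\max(R_{h+1}+D_h,\,0)$. Then $\sum_{h\le\tau}D_h\le R_0-R_{\tau+1}\le R_0$, so it suffices to show $E[R_0]\le\sigma_\phi$. Since $R_{h+1}$ is determined by $\mathcal F_h$, equation (3) gives

$$E[R_h^2]\le E[(R_{h+1}+D_h)^2]=E[R_{h+1}^2]+E[D_h^2].$$

Summing over $h$ yields $(E[R_0])^2\le E[R_0^2]\le\sigma_\phi^2$.

For sharpness, take the game of Proposition 2.2 against $\phi_1$. The luck is zero in the absorbing states. At $s_h$ with $h\ge1$, it is the indicator of moving to *lose*, minus $p_h$. Hence

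$$\sigma_{\phi_1}^2=\sum_{h=1}^H\Pr(S_h=s_h)\,p_h(1-p_h)\le\Pr(Z=1)\le1 .$$

In this game $\delta=0$, and the cost of $\bar\pi$ exceeds $\mathrm{MMC}_H(s)$ by more than $1-2\epsilon$. Let $\epsilon\to0$. □

## 5 Summary and Future Work

The published guarantee for monotone switching fails in stochastic games. Under deterministic play it follows in one line by examining the last selection. The same argument, applied after subtracting luck, gives the 2δ bound in every Markov game for switching with offsets. Without offsets, the bound holds with an added standard deviation term whose coefficient is optimal.

The offsets of Corollary 3.3 charge 2δ for each switch, which may be conservative when the simulator is poor. Theorem 3.1 applies to any lower bound on the accumulated luck, so tighter bounds would give other safe rules. We have not evaluated any of these rules experimentally.
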